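\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ein}{\epsilon_{\mathrm{in}}}
\newcommand{\nb}{\bar\nu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rms}{rms}

\begin{document}

\title{Last iterate versus average: order-optimal real-time dual first order methods for quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study (augmented) dual first order methods that run in real time on a convex quadratic program whose constraint vector moves by at most $\nu$ per sampling period. A method starts from an optimal pair, solves one Lagrangian inner problem per period, and has no other access to the problem matrices. Let $L$ be a Lipschitz constant of the dual gradient, $R$ a bound on the optimal multipliers, and $\nb=\nu/(LR)$. For small $\nb$ and long enough horizons, we determine which dimension-free bounds $E\cdot LR$ and $A\cdot LR$ can hold simultaneously for the time-averaged errors of the last primal iterate and of an average of primal iterates. Up to absolute constants, they are exactly those with
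\[
E\ge \nb^{3/5},\qquad A\ge \nb^{2/3},\qquad E^2A^3\ge \nb^3 .
\]
The lower bounds hold for all such methods, including randomized ones with unlimited memory. The upper bounds are attained by a regularized method with constant momentum and inexact inner solutions. For a strongly concave dual with condition number $\kappa$, the optimal time-averaged infeasibility of the last iterate in the same model is $\Theta(\nu\kappa^{2/3})$. It is attained with momentum $1-\Theta(\kappa^{-1/3})$, while the usual momentum $1-\Theta(\kappa^{-1/2})$ gives $\Theta(\nu\kappa^{3/4})$.

\medskip
\noindent\textbf{Keywords:} Convex quadratic programming $\cdot$ (augmented) dual relaxation $\cdot$ time-varying optimization $\cdot$ primal recovery $\cdot$ lower complexity bounds.
\end{abstract}

\section{Introduction}

Many engineering systems are operated by solving a convex quadratic problem (QP) whose data keep changing. Examples are predictive control \cite{PatBem}, flow control in communication networks \cite{LowLap} and the real-time operation of power grids \cite{BerDalSim}. Dual first order methods suit these tasks: a coordinator announces a multiplier, the system responds with a minimizer of the Lagrangian, and the measured constraint residual is used to correct the multiplier. In price-based control each response is physically applied. The error of the last primal iterate is then paid at every iteration, while the problem continues to move. Three lines of work bear on how small this error can be.

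\medskip
\noindent\textit{Primal recovery} is well understood for a fixed problem. Necoara and Patrascu \cite{DuQuad} analyze ordinary and augmented dual methods with inexact inner solutions in one framework. At dual accuracy $\epsilon$ they obtain accuracy $\epsilon$ for an average of primal iterates, but only $\sqrt\epsilon$ for the last iterate, although their experiments favor the last iterate. Related estimates appear in \cite{LuJoh,NecPat}, and the effect of inexact gradients is studied in \cite{DevGliNes}. These are upper bounds for particular methods. They do not decide whether one method can serve both primal sequences equally well.

\medskip
\noindent\textit{Small gradients} are relevant because, for equality constraints, the infeasibility of the last iterate is the norm of the dual gradient. Regularization and specially designed coefficients make this norm small at one selected iterate \cite{KimFes16,KimFes21,Nes12}. Limits on the last gradient of horizon-independent methods were conjectured in \cite{DiaWan} and proved, along a subsequence of horizons, in \cite{VerGli}. All these results concern a fixed function.

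\medskip
\noindent\textit{Time-varying optimization} mostly relies on contraction arguments for regularized methods without momentum, see e.g.\ \cite{BerDalSim}. The closest work is that of Madden, Becker and Dall'Anese \cite{MadBecDal}. They show that the best distance to a moving minimizer is of order $\sqrt\kappa$ times its speed. Their optimal method works on a frozen function and reports a point different from those it queries. They also bound the gradient error of a regularized gradient method, and they note that no tracking bound was available for the online form of Nesterov's method. Their drift is measured on the minimizers. Ours is measured on the gradients, which is a stronger assumption and is the one that a moving constraint vector provides.

\medskip
\noindent\textit{Contributions.} We consider warm-started methods that solve one inner problem per sampling period and see the problem matrices only through these solutions. Errors are averaged over time, and guarantees must hold in every dimension. In this model we obtain the following results, up to absolute constants.
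\begin{enumerate}
\item For QPs with bounded multipliers, small relative drift $\nb$ and long enough horizons, we find the whole set of attainable pairs of errors for the last iterate and the average (Theorem \ref{th:main}). The best order is $\nb^{3/5}$ for the last iterate and $\nb^{2/3}$ for the average. The two cannot be combined: a method with an order-optimal average has a worst-case last iterate error of order at least $\nb^{1/2}$.
\item The whole trade-off is attained by the scheme of \cite{DuQuad} with a shorter step, a constant momentum and a regularization term. This covers equality and inequality constraints, ordinary and augmented Lagrangians, and inexact inner solutions. The main tool is a tracking estimate for Nesterov's iteration on general smooth strongly convex functions with bounded gradient drift (Theorem \ref{th:track}).
\item For strongly concave duals and long enough horizons, the optimal infeasibility of the last iterate is of order $\nu\kappa^{2/3}$ (Theorem \ref{th:strong}). Both standard methods miss it. The gradient method gives $\nu\kappa$, and the fast gradient method with the usual momentum gives $\nu\kappa^{3/4}$.
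\end{enumerate}
To our knowledge, these exponents and the trade-off are new.

\medskip
\noindent\textit{Contents.} Section \ref{sec:pf} defines the problem and the class of methods. Section \ref{sec:alg} gives the algorithm and its dual analysis, and Section \ref{sec:primal} derives the primal estimates. Section \ref{sec:lower} proves the lower bounds and the two optimality theorems.

\medskip
\noindent\textit{Notation.} Vector norms are Euclidean and matrix norms are spectral. We write $[x]_X$ for the projection on $X$, $\dist_X$ for the distance to $X$, and $x_+$ for the componentwise positive part. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. Given a horizon $H$, the \emph{mean} of a sequence is its average over $k=1,\dots,H$, and $\rms(x)=(\frac1H\sum_{k=1}^H\|x^k\|^2)^{1/2}$.

\section{Problem formulation}\label{sec:pf}

At the instants $k=0,1,\dots,H$ we consider the problems
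\begin{equation}\label{qp}
F_k^*=\min_{u\in U}\ F(u)\quad\Big(=\tfrac12u^TQu+q^Tu\Big)\qquad\text{s.t.}\quad Gu+g_k\in\K ,
\end{equation}
where $Q\succeq0$, $G\in\R^{p\times n}$, $U$ is a box, and $\K$ is $\{0\}$ or $\R^p_-$. Each problem is assumed to have an optimal pair $(u_k^*,\lambda_k^*)$. A parameter $\rho\ge0$ is fixed together with the problem, and $\rho=0$ is allowed only if $Q\succ0$. We define the residual, the (augmented) Lagrangian and the dual function on $\R^p$ by
\[
r_k(u,\lambda)=Gu+g_k-s,\qquad
s=\begin{cases}[Gu+g_k+\lambda/\rho]_\K&\text{if }\rho>0,\\ 0&\text{if }\rho=0,\end{cases}
\]
\[
\mathcal L_k(u,\lambda)=F(u)+\ip{\lambda}{r_k(u,\lambda)}+\tfrac\rho2\|r_k(u,\lambda)\|^2,\qquad
d_k(\lambda)=\min_{u\in U}\mathcal L_k(u,\lambda).
\]
The last minimization is the \emph{inner problem}. We recall some standard facts \cite{DuQuad,Nes04,Roc76}. The function $d_k$ is concave, and $\nabla d_k(\lambda)$ is the residual of any inner solution. This gradient is Lipschitz, with constant $\|G\|^2/\lambda_{\min}(Q)$ if $\rho=0$ and $1/\rho$ if $\rho>0$. Moreover $F_k^*=d_k(\lambda_k^*)=\max_{\K_d}d_k$, where $\K_d=\R^p_+$ if $\rho=0$ and $\K=\R^p_-$, and $\K_d=\R^p$ otherwise. Finally,
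\begin{equation}\label{lowerF}
F(u)-F_k^*\ge-\|\lambda_k^*\|\,\dist_\K(Gu+g_k)\qquad\forall u\in U .
\end{equation}

The motion of $g_k$ controls that of the dual gradient:
\begin{equation}\label{drift}
\|\nabla d_k(\lambda)-\nabla d_{k-1}(\lambda)\|\le\|g_k-g_{k-1}\|\qquad\forall\lambda\in\R^p .
\end{equation}
This is clear for $\rho=0$. For $\rho>0$, consider the convex function $V(y)=\inf\{F(u):u\in U,\ Gu-y\in\K\}$. The vector $r=\nabla d_k(\lambda)$ minimizes $V(r-g_k)+\ip\lambda r+\frac\rho2\|r\|^2$, so $-\lambda-\rho r\in\partial V(r-g_k)$. With $r'=\nabla d_{k-1}(\lambda)$, monotonicity of $\partial V$ gives $\|r-r'\|^2\le\ip{r-r'}{g_k-g_{k-1}}$, and \eqref{drift} follows.

We work with two classes of problems. In both, every $\nabla d_k$ is $L$-Lipschitz and $\|g_k-g_{k-1}\|\le\nu$.

\medskip
\noindent\textbf{Class $\mathcal P(L,R,\nu)$:} the box $U$ is compact and $\|\lambda_k^*\|\le R$ for all $k$. We put $\nb=\nu/(LR)$ and combine the two accuracy criteria of \cite{DuQuad} into
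\[
\err_k(u)=\dist_\K(Gu+g_k)+\frac{|F(u)-F_k^*|}{R}.
\]
The first term is the \emph{infeasibility} of $u$.

\medskip
\noindent\textbf{Class $\mathcal S(L,\sigma,\nu)$:} the box may have infinite bounds, $\rho=0$, and every $d_k$ is $\sigma$-strongly concave. This occurs, for instance, when all constraints are softened by free, quadratically penalized slack variables. We put $\kappa=L/\sigma$.

\subsection{Real-time dual methods}

A \emph{real-time dual method} knows $H$, $\rho$, $\K$, the dimensions, the constants of the class, and the initial pair $(\bar u^0,\lambda^0)=(u_0^*,\lambda_0^*)$. At each instant $k\ge1$ it does the following:
\begin{enumerate}
\item it receives $g_k$ and chooses a multiplier $\mu^k\in\R^p$;
\item it observes $\bar u^k$, $F(\bar u^k)$ and $G\bar u^k$, where the \emph{last iterate} $\bar u^k\in U$ satisfies
\begin{equation}\label{inner}
\mathcal L_k(\bar u^k,\mu^k)-d_k(\mu^k)\le\ein ;
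\end{equation}
\item it chooses an \emph{average} $\hat u^k$ in the convex hull of $\bar u^0,\dots,\bar u^k$.
\end{enumerate}
The choices are arbitrary measurable functions of the past observations and of a random seed.

We call a pair $(E,A)$ of positive numbers \emph{attainable} if some method, given exact inner solutions ($\ein=0$), satisfies
\[
\mathbb E\,\frac1H\sum_{k=1}^H\err_k(\bar u^k)\le E\,LR,\qquad
\mathbb E\,\frac1H\sum_{k=1}^H\err_k(\hat u^k)\le A\,LR
\]
on all problems of $\mathcal P(L,R,\nu)$, in all dimensions.

\section{Inexact (augmented) dual method with constant momentum}\label{sec:alg}

We use the following variant of Algorithm DFOM from \cite{DuQuad}. Its parameters are a damping $\gamma\in(0,1)$ and a regularization $\sigma_0\in[0,L]$. We set $\beta=1-\gamma$ and $\alpha=1/(6L)$.

\begin{center}
\fbox{\parbox{11cm}{
\begin{center}\textbf{Algorithm RT-DFOM$(\gamma,\sigma_0)$}\end{center}
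Set $\mu^1=\lambda^0$ and $\hat u^0=\bar u^0$. For $k\ge1$:
\begin{enumerate}
\item obtain $\bar u^k$ satisfying \eqref{inner} and put $r^k=r_k(\bar u^k,\mu^k)$,
\item $\lambda^k=\big[\mu^k+\alpha\big(r^k-\sigma_0(\mu^k-\lambda^0)\big)\big]_{\K_d}$,
\item $\mu^{k+1}=\lambda^k+\beta(\lambda^k-\lambda^{k-1})$,
\item $\hat u^k=\beta\hat u^{k-1}+\gamma\bar u^k$.
\end{enumerate}}}
\end{center}

For the analysis we introduce
\[
\phi_k(\lambda)=-d_k(\lambda)+\tfrac{\sigma_0}2\|\lambda-\lambda^0\|^2,\qquad
\Gamma^k=\frac{\mu^k-\lambda^k}{\alpha},\qquad
\varrho^k=\sigma_0(\mu^k-\lambda^0)-\Gamma^k .
\]
The increments $v^k=\lambda^k-\lambda^{k-1}$ obey
\begin{equation}\label{vel}
v^k=\beta v^{k-1}-\alpha\Gamma^k,\qquad v^0=0 .
\end{equation}

\begin{lemma}\label{lem:step}
For all $k\ge1$ and $x\in\K_d$ we have
\begin{align}
&\phi_k(\lambda^k)\le\phi_k(x)+\ip{\Gamma^k}{\lambda^k-x}+\tfrac\alpha4\|\Gamma^k\|^2+2\ein,\label{basic}\\
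&G\bar u^k+g_k-\varrho^k\in\K,\label{feas}\\
&F(\bar u^k)-F_k^*\le-\ip{\lambda^k}{\varrho^k}+\alpha\|\Gamma^k\|^2+2\ein .\label{subopt}
\end{align}
\end{lemma}

\begin{proof}
We first recall the inexact descent relation \cite[Lemma 2]{DuQuad}. The affine function $m(\lambda)=F(\bar u^k)+\ip\lambda{r^k}+\frac\rho2\|r^k\|^2$ majorizes $d_k$. Thus $m-d_k$ is nonnegative, has an $L$-Lipschitz gradient, and is at most $\ein$ at $\mu^k$. Its gradient at $\mu^k$ therefore has norm at most $\sqrt{2L\ein}$, which gives
\begin{equation}\label{model}
0\le m(\lambda)-d_k(\lambda)\le L\|\lambda-\mu^k\|^2+2\ein\qquad\forall\lambda\in\R^p .
\end{equation}

By Step 2, the vector $n^k=r^k-\varrho^k$ is normal to the cone $\K_d$ at $\lambda^k$. Hence $n^k\in\K$ and $\ip{n^k}{\lambda^k}=0$. Since also $G\bar u^k+g_k-r^k\in\K$, we obtain \eqref{feas}. Taking $\lambda=\lambda^k$ in \eqref{model} and using $d_k(\lambda^k)\le F_k^*$, we obtain \eqref{subopt}.

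Let $\tilde m$ be $-m$ plus the linearization of $\frac{\sigma_0}2\|\cdot-\lambda^0\|^2$ at $\mu^k$. Its slope is $\Gamma^k-n^k$, and by \eqref{model}
\[
\tilde m\le\phi_k\le\tilde m+\tfrac32L\|\cdot-\mu^k\|^2+2\ein .
\]
Now \eqref{basic} follows from $\tilde m(\lambda^k)-\tilde m(x)\le\ip{\Gamma^k}{\lambda^k-x}$ and $\frac32L\alpha^2=\frac\alpha4$.
\end{proof}

The next theorem is the core of the upper bounds, and it does not use the quadratic structure. With the damping that we need, $\lambda^k$ lags far behind the minimizer of $\phi_k$. We therefore compare it with a proximal point trajectory of step $\alpha/\gamma$, which has the same lag. That constant momentum imitates a rescaled gradient flow is a known principle \cite{KovStu}, and testing \eqref{basic} at a convex combination is standard \cite{Tse08}. The additional idea here is to average the trajectory and its Bregman distances over the \emph{future}, which makes the comparison telescope.

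\begin{theorem}\label{th:track}
Let $X\subseteq\R^p$ be closed and convex. Let $\phi_0,\dots,\phi_H$ be differentiable and $\sigma$-strongly convex on $\R^p$, with $\|\nabla\phi_k-\nabla\phi_{k-1}\|\le\nu_k$ everywhere, and let $x^k$ minimize $\phi_k$ on $X$. Suppose that $\lambda^0=x^0$, that $\lambda^k\in X$, and that \eqref{vel} and \eqref{basic} hold for $1\le k\le H$ and all $x\in X$. Assume
\begin{equation}\label{range}
\gamma^3\le\alpha\sigma\le\gamma^2 ,
\end{equation}
and put $\tilde\nu^2=\frac1H\sum_{k=1}^H\nu_k^2+\gamma\sigma\ein$. Then
\[
\rms(\Gamma)\le\frac{10\,\tilde\nu}{\sqrt{\alpha\sigma\gamma}},\qquad
\rms(v)\le\frac{11\,\tilde\nu}{\sigma},\qquad
\rms(\lambda-x)\le\frac{9\gamma\,\tilde\nu}{\alpha\sigma^2}.
\]
\end{theorem}

\begin{proof}
We extend the data to all integers. For $k>H$ we put $\phi_k=\phi_H$ and $\nu_k=0$. For $k\le0$ we put $\phi_k=\phi_0$, $\nu_k=0$, $\lambda^k=\lambda^0$ and $\Gamma^k=v^k=0$. Then \eqref{vel} and \eqref{basic} also hold for $k\le0$, the latter without the term $2\ein$.

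We write $\|\cdot\|_2$ for the $\ell_2$ norm of a sequence. It is taken over $k\le H$ if the sequence involves $\lambda^k$ or $\Gamma^k$, and over all integers otherwise. Put $h=\alpha/\gamma$ and $W=\sqrt H\,\tilde\nu/\sigma$. Then
\begin{equation}\label{Wfacts}
\|(\nu_k)\|_2\le\sigma W,\qquad H\ein\le\sigma W^2/\gamma,\qquad h\sigma\le\gamma .
\end{equation}

\noindent\textbf{Step 1: the proximal trajectory.}
Let $\omega^k=\lambda^0$ for $k\le0$, and for $k\ge1$ let
\[
\omega^k=\arg\min_{x\in X}\ \phi_k(x)+\tfrac1{2h}\|x-\omega^{k-1}\|^2 .
\]
For every $k$, the vector $\xi^k=(\omega^{k-1}-\omega^k)/h$ is a subgradient at $\omega^k$ of $\phi_k$ restricted to $X$. Put $a_k=\|\omega^k-\omega^{k-1}\|$. Strong convexity and the drift bound give
\[
\sigma a_k^2-\nu_ka_k\le\ip{\xi^k-\xi^{k-1}}{\omega^k-\omega^{k-1}}\le(a_ka_{k-1}-a_k^2)/h ,
\]
so $(1+h\sigma)a_k\le a_{k-1}+h\nu_k$. In particular $a_k$ decays geometrically after $H$, and all the series below converge. Taking $\ell_2$ norms, and using strong convexity again, we get
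\begin{equation}\label{speed}
\|a\|_2\le W,\qquad\|\omega^k-x^k\|\le\frac{\|\xi^k\|}{\sigma}=\frac{a_k}{h\sigma}.
\end{equation}

\noindent\textbf{Step 2: Bregman distances along the trajectory.}
For $x\in X$ let
\[
D_k(x)=\phi_k(x)-\phi_k(\omega^k)-\ip{\xi^k}{x-\omega^k}\ \ge\ \tfrac\sigma2\|x-\omega^k\|^2 .
\]
Fix $m\ge1$ and put $\zeta^k=\omega^{k+m}-\omega^k$, so that $\|\zeta\|_2\le mW$. The function $\phi_{k+m}-\phi_k$ is Lipschitz with constant $\nu_{k+1}+\dots+\nu_{k+m}$, and $\xi^{k+m}-\xi^k=(\zeta^{k-1}-\zeta^k)/h$. Therefore
\[
D_k(\omega^{k+m})+D_{k+m}(\omega^k)\le\tfrac1h\ip{\zeta^{k-1}-\zeta^k}{\zeta^k}+(\nu_{k+1}+\dots+\nu_{k+m})\|\zeta^k\| .
\]
We sum over all $k$. By the Cauchy--Schwarz inequality, the first term on the right has a nonpositive sum and the second has sum at most $m\sigma W\cdot mW$. Thus
\begin{equation}\label{turn}
\sum_k\big(D_k(\omega^{k+m})+D_{k+m}(\omega^k)\big)\le m^2\sigma W^2 .
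\end{equation}

\noindent\textbf{Step 3: averaging over the future.}
With the weights $\pi_i=\gamma\beta^i$, $i\ge0$, define
\[
\bar\omega^k=\sum_i\pi_i\omega^{k+i}\in X,\qquad\bar\xi^k=\sum_i\pi_i\xi^{k+i},\qquad\bar D_k=\sum_i\pi_iD_{k+i}.
\]
From the definitions and \eqref{speed},
\begin{equation}\label{ident}
h\bar\xi^k=\bar\omega^{k-1}-\bar\omega^k=\gamma(\omega^{k-1}-\bar\omega^k),\qquad
\beta\bar D_k=\bar D_{k-1}-\gamma D_{k-1},\qquad h\|\bar\xi\|_2\le W .
\end{equation}
The geometric distribution $(\pi_i)$ has variance $\beta/\gamma^2$. Convexity of $D_{k+i}$ and \eqref{turn} then give
\begin{equation}\label{Dbar}
\sum_k\bar D_k(\bar\omega^k)\le\sum_{i,j}\pi_i\pi_j\sum_kD_{k+i}(\omega^{k+j})
\le\frac{\sigma W^2}2\sum_{i,j}\pi_i\pi_j(i-j)^2\le\frac{\sigma W^2}{\gamma^2}.
\end{equation}
Up to an additive constant, $\bar D_k(x)-\phi_k(x)+\ip{\bar\xi^k}x$ equals $\sum_i\pi_i(\phi_{k+i}-\phi_k)(x)$. This function is Lipschitz with constant $\ell_k=\sum_{j\ge1}\beta^j\nu_{k+j}$, and $\|\ell\|_2\le\sigma W/\gamma$.

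\medskip
\noindent\textbf{Step 4: the increments.}
Let $Y=\|\lambda-\omega\|_2$. From \eqref{basic} at $x=\lambda^{k-1}$ and from \eqref{vel},
\[
\phi_k(\lambda^k)-\phi_k(\lambda^{k-1})\le\tfrac1{2\alpha}\big(\beta^2\|v^{k-1}\|^2-\|v^k\|^2\big)+2\ein .
\]
The drift bound and the optimality of $x^{k-1}$ give
\[
\phi_k(\lambda^{k-1})-\phi_k(x^k)\le\phi_{k-1}(\lambda^{k-1})-\phi_{k-1}(x^{k-1})+\nu_k\|\lambda^{k-1}-x^k\| .
\]
By \eqref{speed}, $\|\lambda^{k-1}-x^k\|\le\|\lambda^{k-1}-\omega^{k-1}\|+(1+\frac1{h\sigma})a_k$. We add the two displayed inequalities and sum over $1\le k\le H$. Since $1-\beta^2\ge\gamma$ and $\lambda^0=x^0$, we obtain
\[
\frac{\|v\|_2^2}{2h}\le\sigma W\Big(Y+\big(1+\tfrac1{h\sigma}\big)W\Big)+\frac{2\sigma W^2}\gamma .
\]
As $h\sigma\le\gamma<1$, this yields $\|v\|_2^2\le2\gamma WY+8W^2$. Hence
\begin{equation}\label{vbound}
\|v\|_2\le\gamma Y+3W .
\end{equation}

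\noindent\textbf{Step 5: the Lyapunov function.}
Put $y^k=\beta\lambda^{k-1}+\gamma\bar\omega^k\in X$ and $z^k=\lambda^k-y^k$. By \eqref{vel} and \eqref{ident},
\[
z^k-z^{k-1}=-\alpha(\Gamma^k-\bar\xi^k),\qquad z^k=v^k+\gamma(\lambda^{k-1}-\omega^{k-1})+h\bar\xi^k .
\]
The second relation and \eqref{vbound} give $\|z\|_2\le2\gamma Y+4W$. Inequality \eqref{basic} at $x=y^k$ and the Lipschitz property from Step 3 give
\[
\bar D_k(\lambda^k)\le\bar D_k(y^k)+\ip{\Gamma^k-\bar\xi^k}{z^k}+\tfrac\alpha4\|\Gamma^k\|^2+\ell_k\|z^k\|+2\ein\mathbf 1_{k\ge1}.
\]
We bound the right hand side using the three relations
\begin{align*}
\bar D_k(y^k)&\le\bar D_{k-1}(\lambda^{k-1})-\gamma D_{k-1}(\lambda^{k-1})+\gamma\bar D_k(\bar\omega^k),\\
\ip{\Gamma^k-\bar\xi^k}{z^k}&=\tfrac1{2\alpha}\big(\|z^{k-1}\|^2-\|z^k\|^2\big)-\tfrac\alpha2\|\Gamma^k-\bar\xi^k\|^2,\\
\tfrac14\|\Gamma^k\|^2-\tfrac12\|\Gamma^k-\bar\xi^k\|^2&\le\tfrac32\|\bar\xi^k\|^2-\tfrac18\|\Gamma^k\|^2 .
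\end{align*}
The first follows from convexity and \eqref{ident}. The third is equivalent to $\|\Gamma^k-4\bar\xi^k\|^2\ge0$. For $\mathcal E_k=\bar D_k(\lambda^k)+\frac1{2\alpha}\|z^k\|^2$ we conclude that
\[
\mathcal E_k-\mathcal E_{k-1}+\gamma D_{k-1}(\lambda^{k-1})+\tfrac\alpha8\|\Gamma^k\|^2
\le\tfrac{3\alpha}2\|\bar\xi^k\|^2+\gamma\bar D_k(\bar\omega^k)+\ell_k\|z^k\|+2\ein\mathbf 1_{k\ge1}.
\]
For $k\le0$ we have $\bar D_k(\lambda^k)=\beta^{|k|}\bar D_0(\lambda^0)$ and $z^k=\beta^{|k|}z^0$, so $\mathcal E_k\to0$ as $k\to-\infty$. Also $\mathcal E_H\ge\gamma D_H(\lambda^H)$. Summing over $k\le H$ and using \eqref{Wfacts}, \eqref{ident} and \eqref{Dbar}, we get
\[
\frac{\gamma\sigma}2Y^2+\frac\alpha8\|\Gamma\|_2^2\le\frac{3\gamma^2}{2\alpha}W^2+\frac{\sigma W^2}\gamma+\frac{\sigma W}\gamma(2\gamma Y+4W)+\frac{2\sigma W^2}\gamma .
\]
Now $\gamma^2/\alpha\le\sigma/\gamma$ by \eqref{range}, and $2\sigma WY\le\frac{\gamma\sigma}4Y^2+\frac{4\sigma}\gamma W^2$. Therefore
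\[
\frac{\gamma\sigma}4Y^2+\frac\alpha8\|\Gamma\|_2^2\le\frac{25}2\cdot\frac{\sigma W^2}\gamma .
\]
This proves the first estimate and shows that $\gamma Y\le8W$. The second estimate follows from \eqref{vbound}. The third follows from $\|\lambda-x\|_2\le Y+W/(h\sigma)\le9W/(h\sigma)$.
\end{proof}

\subsection{How to choose the momentum and the inner accuracy}

On the class $\mathcal P(L,R,\nu)$ with $\nb\le1/20$, we tune the method by one real number $N$, which plays the role of a response time:
\begin{equation}\label{tuning}
\nb^{-1/3}\le N\le\nb^{-2/5},\qquad\gamma=\nb N^2,\qquad\sigma_0=\frac{6\nu N}R,\qquad\ein\le\frac{LR^2}{N^3}.
\end{equation}
Then $\gamma<1$ and $\alpha\sigma_0=\nb N\le\nb^{3/5}\le1/6$, so $\sigma_0\le L$. With $\sigma=\sigma_0$, the two bounds on $N$ are exactly \eqref{range}. They also imply
\begin{equation}\label{scales}
\frac1\gamma\le N,\qquad\frac{LR}{N^2}\le\nu N\le\frac{LR}{N^{3/2}} .
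\end{equation}

The point $\lambda^0$ minimizes $\phi_0$ on $\K_d$. By \eqref{drift} and Lemma \ref{lem:step}, Theorem \ref{th:track} applies with $X=\K_d$ and $\tilde\nu^2\le7\nu^2$. Comparing $\phi_k(x^k)$ with $\phi_k(\lambda_k^*)$ shows that $\|x^k-\lambda^0\|\le\|\lambda_k^*-\lambda^0\|\le2R$. Since $\mu^k=\lambda^k+\alpha\Gamma^k$, we obtain
\begin{equation}\label{dualbounds}
\rms(\Gamma)\lesssim\frac{LR}{N^{3/2}},\qquad\rms(v)\lesssim\frac RN,\qquad\rms(\lambda)+\rms(\mu)\lesssim R .
\end{equation}
The inner accuracy in \eqref{tuning} only asks that the bound $\sqrt{2L\ein}$ on a single gradient error be of the same order as the bound on $\rms(\Gamma)$. In this sense the inner errors do not accumulate.

\section{How to recover approximate primal solutions in real time}\label{sec:primal}

We now convert \eqref{dualbounds} into estimates for the two primal sequences. Throughout this section the problem belongs to $\mathcal P(L,R,\nu)$ with $\nb\le1/20$, and RT-DFOM is tuned as in \eqref{tuning}.

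\subsection{The error in the last primal iterate $\bar u^k$}

\begin{theorem}\label{th:last}
Under \eqref{tuning}, the mean of $\err_k(\bar u^k)$ is $\lesssim LR\,N^{-3/2}$.
\end{theorem}

\begin{proof}
By \eqref{feas}, the infeasibility of $\bar u^k$ is at most $\|\varrho^k\|$. By \eqref{dualbounds} and \eqref{scales},
\[
\rms(\varrho)\lesssim\sigma_0R+LR\,N^{-3/2}\lesssim LR\,N^{-3/2}.
\]
By \eqref{lowerF}, \eqref{subopt} and the Cauchy--Schwarz inequality, the mean of $|F(\bar u^k)-F_k^*|$ is at most
\[
\big(R+\rms(\lambda)\big)\rms(\varrho)+\alpha\rms(\Gamma)^2+2\ein\lesssim LR^2N^{-3/2}.\qedhere
\]
\end{proof}

\subsection{The error in the average of primal iterates $\hat u^k$}

\begin{theorem}\label{th:avg}
Under \eqref{tuning}, the mean of $\err_k(\hat u^k)$ is $\lesssim\nu N$.
\end{theorem}

\begin{proof}
For a sequence $f$ let $(\mathcal Af)^k=\sum_{j=1}^k\gamma\beta^{k-j}f^j$. The operator $\mathcal A$ does not increase the mean of the norms. Define $\hat g_k=\beta\hat g_{k-1}+\gamma g_k$ and $\hat F_k=\beta\hat F_{k-1}+\gamma F_k^*$, starting from $\hat g_0=g_0$ and $\hat F_0=F_0^*$. Inequality \eqref{lowerF}, applied to the solutions of two consecutive problems, gives $|F_k^*-F_{k-1}^*|\le R\nu$. Hence, by induction and \eqref{scales},
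\begin{equation}\label{lag}
\|g_k-\hat g_k\|\le\nu/\gamma\le\nu N,\qquad|F_k^*-\hat F_k|\le R\nu/\gamma\le R\nu N .
\end{equation}

First, we bound the infeasibility. By \eqref{feas} and the feasibility of $\hat u^0$, we have $G\hat u^k+\hat g_k-(\mathcal A\varrho)^k\in\K$. By \eqref{vel}, $(\mathcal A\Gamma)^k=-\gamma v^k/\alpha$. The mean infeasibility of $\hat u^k$ is therefore at most
\[
\nu N+\sigma_0\rms(\mu-\lambda^0)+\tfrac\gamma\alpha\rms(v)\lesssim\nu N .
\]
By \eqref{lowerF}, the mean of $(F_k^*-F(\hat u^k))_+$ is then $\lesssim R\nu N$.

It remains to bound $F(\hat u^k)$ from above. Put $c_k=\ip{\lambda^k}{v^k}$, so that $c_0=0$. By \eqref{vel},
\[
\alpha\ip{\lambda^k}{\Gamma^k}=\beta c_{k-1}-c_k+\beta\ip{v^k}{v^{k-1}} .
\]
Thus \eqref{subopt} gives $F(\bar u^k)-F_k^*\le(\beta c_{k-1}-c_k)/\alpha+f^k$, where
\[
f^k=\tfrac1\alpha\|v^k\|\|v^{k-1}\|+\sigma_0\|\lambda^k\|\|\mu^k-\lambda^0\|+\alpha\|\Gamma^k\|^2+2\ein .
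\]
We apply $\mathcal A$ and use the convexity of $F$. The terms in $c_k$ telescope, and we get
\[
F(\hat u^k)-\hat F_k\le-\tfrac\gamma\alpha c_k+(\mathcal Af)^k .
\]
By \eqref{dualbounds} and \eqref{scales}, the mean of $\frac\gamma\alpha|c_k|$ is $\lesssim R\nu N$, and the mean of $f^k$ is $\lesssim LR^2/N^2+R\nu N\lesssim R\nu N$. Together with \eqref{lag}, this completes the proof.
\end{proof}

In conclusion, a larger $N$ improves the bound for the last iterate and worsens the bound for the average. We show next that every method faces this conflict.

\section{What is the best accuracy of a real-time dual method?}\label{sec:lower}

\subsection{A family of hard quadratic programs}

We use two constructions. In the first, the \emph{star}, following the optimal multiplier requires crossing many thresholds in few steps. Each crossing releases a primal variable from its bound, and this disturbs the constraints in a direction that could not be known beforehand. The second, the \emph{path}, adapts Nesterov's chain \cite{Nes04}. In both, the directions are hidden by a random rotation, as in \cite{CarDuc,WooSre}.

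Fix $0<\sigma\le L/2$, $\nu>0$, $I>0$, and integers $N\ge1$ and $H\ge4N$. Put
\[
a=\frac{\nu N}\sigma,\quad M=8N,\quad\theta=\frac1{\sqrt M},\quad\Delta=\frac a{4M},\quad c=\frac L8,\quad P=\Big\lfloor\frac H{4N}\Big\rfloor,\quad B=2a+\frac{5HI}\sigma .
\]
Let $w_{J,i}\in\R^p$, for $1\le J\le P$ and $0\le i\le M$, be orthonormal vectors. For $\lambda\in\R^p$ write $t_J=\ip{w_{J,0}}\lambda$, $y_{J,0}=\theta t_J$, and $y_{J,i}=\ip{w_{J,i}}\lambda$ for $i\ge1$. For $1\le i\le M$ define
\[
\chi_{J,i}(\lambda)=\begin{cases}y_{J,0}-y_{J,i}-i\theta\Delta&\text{(star)},\\ y_{J,i-1}-y_{J,i}-\theta\Delta&\text{(path)}.\end{cases}
\]
In both cases $\chi(\lambda)=Z\lambda-\tau$, where $\tau$ has positive entries and $\|Z\|^2\le4$.

\emph{Cycle} $J$ consists of the instants $k=4N(J-1)+j$ with $1\le j\le4N$. During this cycle,
\[
g_k=b_kw_{J,0},\qquad b_k=\nu\min\{j,4N-j\}\le2\sigma a .
\]
At all other instants $g_k=0$ and $b_k=0$. Thus $\|g_k-g_{k-1}\|\le\nu$. With $u=(u',u'')$ and $\rho=0$, the QP is
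\begin{equation}\label{hard}
\min_{u''\ge0,\ \|u\|_\infty\le\bar B}\ \tfrac12\|u\|^2+\sqrt c\,\ip\tau{u''}\qquad\text{s.t.}\quad\sqrt\sigma\,u'-\sqrt c\,Z^Tu''+g_k=0 ,
\end{equation}
where either $\bar B=\sqrt L\,B$ or $\bar B=\infty$. The Hessian is the identity and $\|G\|^2\le\sigma+4c\le L$. The initial optimal pair is $(0,0)$.

For $\|\lambda\|\le B$ the bound $\bar B$ has no effect, and the inner solution and the dual function are
\begin{equation}\label{response}
u'=-\sqrt\sigma\,\lambda,\qquad u''=\sqrt c\,\chi(\lambda)_+,\qquad
-d_k(\lambda)=\tfrac\sigma2\|\lambda\|^2+\tfrac c2\|\chi(\lambda)_+\|^2-\ip{g_k}\lambda .
\end{equation}
For $\bar B=\infty$ these formulas hold everywhere. The infeasibility of the inner solution is always $\|\nabla d_k(\lambda)\|$. The convex function $\|\chi(\cdot)_+\|^2$ is minimal at $0$, so
\begin{equation}\label{coercive}
\ip{-\nabla d_k(\lambda)}\lambda\ge\sigma\|\lambda\|^2-\ip{g_k}\lambda\qquad\text{for }\|\lambda\|\le B .
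\end{equation}
By concavity along rays, every $\lambda$ with $\|\lambda\|\ge B$ produces infeasibility at least $\sigma B-b_k\ge5HI$. It also follows that $d_k$ has a unique maximizer $\lambda_k^*$, and that $\|\lambda_k^*\|\le b_k/\sigma$.

During cycle $J$, consider $\bar w=w_{J,0}+\theta\sum_{i\ge1}w_{J,i}$. It has norm $\sqrt2$ and satisfies $Z\bar w=0$. Hence $\ip{\nabla d_k(\lambda_k^*)}{\bar w}=0$ reads $\sigma\ip{\lambda_k^*}{\bar w}=b_k$, which gives $\|\lambda_k^*\|^2\ge b_k^2/(2\sigma^2)$. By \eqref{coercive}, $b_kt_J(\lambda_k^*)\ge\sigma\|\lambda_k^*\|^2$. Therefore
\begin{equation}\label{optmult}
\|\lambda_k^*\|\le2a\ \ \text{for all }k,\qquad t_J(\lambda_k^*)\ge a/2\ \ \text{for }N<j\le2N .
\end{equation}
In particular, \eqref{hard} belongs to $\mathcal P(L,2a,\nu)$ if $\bar B$ is finite, and to $\mathcal S(L,\sigma,\nu)$ if $\bar B=\infty$.

We call an instant $k$ \emph{late} if $\lambda_k^*$ is at distance at least $a/10$ from the convex hull of $0,\mu^1,\dots,\mu^k$.

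\begin{lemma}\label{lem:lower}
Fix one of the two values of $\bar B$, and let $\ein=0$. Suppose that the last iterates of a real-time dual method have expected mean infeasibility at most $I$ on all problems \eqref{hard}. Suppose also that
\[
\text{(a)}\quad I<\frac{La}{25600\,N^{3/2}}\qquad\text{or}\qquad\text{(b)}\quad\sigma N^2\le2^{-13}L .
\]
Then on one of these problems, with probability at least $1/2$, all multipliers satisfy $\|\mu^k\|\le B$ and at least $H/16$ instants are late. Consequently $I\ge\nu N/320$, and on this problem the expected mean of $\err_k(\hat u^k)$, defined with $R=2a$, is at least $\nu N/12800$.
\end{lemma}

\begin{proof}
We use the star in case (a) and the path in case (b). The orthonormal system $(w_{J,i})$ is drawn uniformly at random. Put $\eta=\theta\Delta/5$ and $m=P(M+1)$.

\medskip
\noindent\textbf{Step 1: hidden directions.}
We define an auxiliary run of the method, with the same seed, in which the vectors $w_{J,i}$ are disclosed in lexicographic order. The vector $w_{J,0}$ is disclosed when cycle $J$ begins, and any remaining $w_{J,i}$ are disclosed when it ends. In addition, just after $\mu^k$ is chosen at step $j$ of cycle $J$, we disclose:
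\begin{itemize}
\item for the star, every $w_{J,i}$ with $t_J(\mu^k)>(i-1)\Delta$;
\item for the path, the vector $w_{J,j}$.
\end{itemize}
The method then receives the point $u$ given by \eqref{response} at $\mu^k$, except that $u''_{J',i}$ is set to zero whenever $w_{J',i}$ is still hidden. It also receives $F(u)$ and $Gu$.

These answers and the disclosure decisions depend only on the seed and on vectors already disclosed. Conditionally on the past, each hidden vector is thus uniform on the unit sphere of the orthogonal complement of the disclosed ones. If $w$ is hidden when $\mu^k$ is chosen, the conditional mean of $\ip w{\mu^k}^2$ is at most $\|\mu^k\|^2/(p-m)$. Take $p\ge m+4HmB^2/\eta^2$. By Markov's inequality and a union bound, with probability at least $3/4$ the auxiliary run satisfies $|\ip w{\mu^k}|\le\eta\|\mu^k\|/B$ for all such pairs $(w,k)$.

Also with probability at least $3/4$, the total infeasibility of the true run is at most $4HI$. This forces $\|\mu^k\|\le B$ throughout the true run. Let $\Omega$ be the intersection of these two events, so that $\Pr(\Omega)\ge1/2$.

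On $\Omega$ the two runs coincide. Indeed, if they agree before instant $k$, they choose the same $\mu^k$, and
\begin{equation}\label{small}
|\ip w{\mu^k}|\le\eta\qquad\text{for every $w$ that is hidden when $\mu^k$ is chosen.}
\end{equation}
Consider a vector $w_{J',i}$, $i\ge1$, that is still hidden when the answer is given. For the star in the current cycle, $\chi_{J',i}(\mu^k)\le\eta-\theta\Delta<0$ by the disclosure rule. In all other cases \eqref{small} applies to both vectors that occur in $\chi_{J',i}$, so $\chi_{J',i}(\mu^k)\le2\eta-\theta\Delta<0$. Hence the true answer equals the auxiliary one. From now on we work on $\Omega$.

\medskip
\noindent\textbf{Step 2: the star.}
Fix a cycle and omit the index $J$. Suppose first that $t(\mu^k)\le a/4$ during its first $2N$ steps. By \eqref{small}, the same holds for all earlier multipliers. By \eqref{optmult}, the $N$ instants with $N<j\le2N$ are then late.

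Otherwise $t(\mu^k)>a/4=M\Delta$ at one of these steps, so all of $w_1,\dots,w_M$ are disclosed within $2N$ steps. Suppose that instant $k$ discloses $n_k\ge1$ of them, the first being $w_i$. Then $t(\mu^k)>(i+n_k-2)\Delta$ and $|y_i(\mu^k)|\le\eta$. Since $\sigma\le4c$,
\begin{align*}
\|\nabla d_k(\mu^k)\|\ge\ip{\nabla d_k(\mu^k)}{w_i}&=c\,\chi_i(\mu^k)_+-\sigma y_i(\mu^k)\\
&\ge c\theta\Delta(n_k-2)-5c\eta=c\theta\Delta(n_k-3).
\end{align*}
The resulting bound is trivial when $n_k=0$. Summing over the $2N$ steps, the total infeasibility in this cycle is at least
\[
c\theta\Delta(M-6N)=\frac{La}{128\sqrt{8N}}\ge\frac{La}{400\sqrt N}.
\]
We have $P\ge H/(8N)$, and the total infeasibility is at most $4HI$. By (a), fewer than $P/2$ cycles are of this second kind. Hence at least $NP/2\ge H/16$ instants are late.

\medskip
\noindent\textbf{Step 3: the path.}
Fix a cycle and an instant with $N<j\le2N$. Put $y_i^*=y_i(\lambda_k^*)$, $f_i=c\,\chi_i(\lambda_k^*)_+$ and $f_{M+1}=0$. Stationarity along $w_i$, $i\ge1$, reads $\sigma y_i^*=f_i-f_{i+1}$. Hence $f_i=\sigma\sum_{l\ge i}y_l^*\le2\sigma a\sqrt M$. Since $y_{i-1}^*-y_i^*\le\theta\Delta+f_i/c$, relation \eqref{optmult} and condition (b) give, for every $i$,
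\[
y_i^*\ge\frac{\theta a}2-M\theta\Delta-\frac{2\sigma aM^{3/2}}c=\theta a\Big(\frac14-\frac{2^{10}\sigma N^2}L\Big)\ge\frac{\theta a}8 .
\]
The $6N$ vectors $w_i$ with $i>2N$ have been hidden so far. By \eqref{small}, their coordinates are at most $\eta\le\theta a/160$ on the whole convex hull of $0,\mu^1,\dots,\mu^k$. The distance from $\lambda_k^*$ to this hull is thus at least $\sqrt{6N}\,\theta a(\frac18-\frac1{160})\ge a/10$. Hence at least $NP\ge H/8$ instants are late.

\medskip
\noindent\textbf{Step 4: conclusion.}
By Fubini's theorem there is a fixed system $(w_{J,i})$ for which $\Omega$ has probability at least $1/2$ over the seed. This proves the first claim.

Consider a late instant on $\Omega$. Strong concavity of $d_k$ on the ball of radius $B$ gives $\|\nabla d_k(\mu^k)\|\ge\sigma a/10=\nu N/10$. By \eqref{response}, the first block of $\hat u^k$ is $-\sqrt\sigma\hat\mu$, with $\hat\mu$ in the convex hull of $0,\mu^1,\dots,\mu^k$. Since $\mathcal L_k(\cdot,\lambda_k^*)$ is $1$-strongly convex,
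\[
2a\,\err_k(\hat u^k)\ge\mathcal L_k(\hat u^k,\lambda_k^*)-F_k^*\ge\tfrac12\|\hat u^k-u_k^*\|^2\ge\tfrac\sigma2\|\hat\mu-\lambda_k^*\|^2\ge\frac{\sigma a^2}{200}.
\]
Thus $\err_k(\hat u^k)\ge\nu N/400$. Multiplying both bounds by $\frac12\cdot\frac1{16}$ gives the remaining claims.
\end{proof}

\subsection{Optimal trade-off: case of bounded multipliers}

We can now state the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Consider the class $\mathcal P(L,R,\nu)$ with $0<\nb\le2^{-14}$ and $H\ge4\nb^{-2/5}$, and let
\[
\mathcal T=\big\{(E,A):\ E\ge\nb^{3/5},\ \ A\ge\nb^{2/3},\ \ E^2A^3\ge\nb^3\big\}.
\]
\begin{enumerate}
\item[(i)] If $(E,A)\in\mathcal T$, then RT-DFOM attains $(CE,CA)$, even with the inexact inner solutions allowed by \eqref{tuning}.
\item[(ii)] If $(E,A)$ is attainable, then $(CE,CA)\in\mathcal T$. This holds already for the subclass with identity Hessian, $\rho=0$ and $\K=\{0\}$.
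\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $N=\min\{A/\nb,\ \nb^{-2/5}\}$, which is admissible in \eqref{tuning}. Then $\nb N\le A$ and
\[
N^{-3/2}=\max\{(\nb/A)^{3/2},\ \nb^{3/5}\}\le E .
\]
The claim follows from Theorems \ref{th:last} and \ref{th:avg}.

(ii) Let $N$ be an integer with $1\le N\le\nb^{-2/5}$. We apply Lemma \ref{lem:lower} with finite $\bar B$, $I=E\,LR$ and $\sigma=2\nu N/R\le L/2$, so that $2a=R$. It gives the implication
\begin{equation}\label{implic}
E<\frac{N^{-3/2}}{51200}\ \ \text{or}\ \ \nb N^3\le2^{-14}\qquad\Longrightarrow\qquad E\ge\frac{\nb N}{320}\ \ \text{and}\ \ A\ge\frac{\nb N}{12800}.
\end{equation}
The choice $N=\lfloor(2^{14}\nb)^{-1/3}\rfloor$ yields $A\gtrsim\nb^{2/3}$. The choice $N=\lfloor\nb^{-2/5}\rfloor$ yields $E\gtrsim\nb^{3/5}$, whether or not the first premise holds.

Finally, take $N=\lfloor12800A/\nb\rfloor+1$. Since $A\gtrsim\nb$, we have $N\lesssim A/\nb$. If $N\le\nb^{-2/5}$, the conclusion of \eqref{implic} is false, so $E\ge N^{-3/2}/51200\gtrsim(\nb/A)^{3/2}$. If $N>\nb^{-2/5}$, then $A\gtrsim\nb^{3/5}$, and we already know that $E\gtrsim\nb^{3/5}$. In both cases $E^2A^3\gtrsim\nb^3$.
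\end{proof}

The two ends of the trade-off, in units of $LR$ and up to constants, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $1-\beta$ & last iterate & average\\ \hline
best last iterate & $\nb^{1/5}$ & $\nb^{3/5}$ & $\nb^{3/5}$\\
best average & $\nb^{1/3}$ & $\nb^{1/2}$ & $\nb^{2/3}$
\end{tabular}
\end{center}
In particular, if a method is order-optimal in the last iterate, then no averaging rule can improve its worst-case order.

\subsection{Optimal momentum: case of a strongly concave dual}

\begin{theorem}\label{th:strong}
Consider the mean infeasibility of the last iterates on the class $\mathcal S(L,\sigma,\nu)$, with $\nu>0$ and $\kappa\ge2$.
\begin{enumerate}
\item[(i)] For RT-DFOM with $\sigma_0=0$ and $\gamma=(6\kappa)^{-1/3}$, it is at most $10(6\kappa)^{2/3}\nu+10\sqrt{6L\ein}$.
\item[(ii)] If $H\ge4\kappa^{2/3}$, no real-time dual method can guarantee in all dimensions a bound on its expectation smaller than $\nu\kappa^{2/3}/25600$, even with $\ein=0$.
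\item[(iii)] Let $(6\kappa)^{-1/2}\le\gamma\le(6\kappa)^{-1/3}$, $\ein=0$ and $H\ge4\lceil5000\gamma\kappa\rceil$. For RT-DFOM$(\gamma,0)$, its supremum over the class is $\Theta(\nu\sqrt{\kappa/\gamma})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\sigma_0=0$, relation \eqref{feas} bounds the infeasibility by $\|\Gamma^k\|$. Since $\alpha\sigma=1/(6\kappa)$, Theorem \ref{th:track} with $\phi_k=-d_k$ proves (i) and the upper bound in (iii).

For the lower bounds we use Lemma \ref{lem:lower} with $\bar B=\infty$. Condition (a) becomes $I<\nu\kappa N^{-1/2}/25600$. For (ii), take $N=\lfloor\kappa^{2/3}\rfloor$. A guarantee $0<I<\nu\kappa^{2/3}/25600$ would satisfy (a). The lemma would then give $I\ge\nu N/320\ge\nu\kappa^{2/3}/640$, a contradiction.

For (iii), take $N=\lceil5000\gamma\kappa\rceil$. We have $\mu^k-\lambda^k=\beta v^{k-1}-v^k$ and $\gamma\kappa\ge1/\sqrt3$. Hence Theorem \ref{th:track} gives
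\[
\rms(\mu-\lambda^*)\le(54\gamma\kappa+22)\frac\nu\sigma\le100\gamma\kappa\,\frac\nu\sigma<\frac a{40}.
\]
If $H/16$ instants were late, this quantity would be at least $a/40$. So (a) fails for every valid guarantee $I$, that is, $I\ge\nu\kappa N^{-1/2}/25600\gtrsim\nu\sqrt{\kappa/\gamma}$.
\end{proof}

The usual momentum $\beta=(1-\sqrt{\alpha\sigma})/(1+\sqrt{\alpha\sigma})$ falls under (iii) for $\kappa\ge11$, and gives order $\nu\kappa^{3/4}$. For the gradient method ($\beta=0$) on the scalar dual $d_k(\lambda)=k\nu\lambda-\frac\sigma2\lambda^2$, the infeasibility tends to $\nu/(\alpha\sigma)=6\nu\kappa$. The optimal tuning in (i) lies between these two and does not require knowledge of $\nu$.

Theorem \ref{th:strong} also has a meaning outside duality. Theorem \ref{th:track} applies to arbitrary smooth strongly convex functions, and the answers in Lemma \ref{lem:lower} determine the value and the gradient of $d_k$. Consider therefore the online minimization of $L$-smooth, $\sigma$-strongly convex functions with gradient drift at most $\nu$, starting at a minimizer and making one first order query per instant. For $\kappa\ge2$ and $H\ge4\kappa^{2/3}$, the best dimension-free bound on the mean gradient norm at the queried points is $\Theta(\nu\kappa^{2/3})$.

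We close with the limits of these results. All errors are averaged over time, and we do not claim the same orders at each individual instant. The dimension of the hard problems grows with the horizon. Finally, the lower bounds do not apply to a solver that reads $G$ directly, or that may solve additional inner problems whose errors are not counted.

\end{document}
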